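# Atomic Norm Minimization Needs Asymptotically Two Samples per Random Source, With Any Number of Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far multiple measurement vectors can reduce the sample size of atomic norm minimization (ANM), the convex method of continuous compressed sensing. For $K$ independent uniform frequencies and sources with random signs, ANM fails with probability exponentially close to one on any fixed set of at most $(2-\epsilon)K$ samples. This holds for every number $L$ of measurement vectors. The constant 2 is attained. If the sources are independent complex Gaussian, $K^{2+\delta}\le N\le e^{\sqrt K}$ and $L\ge\log^9N$, then $(2+\epsilon)K$ random samples out of $N$ give exact recovery with probability tending to one as $K\to\infty$.

## 1. Introduction

Continuous compressed sensing recovers a sum of $K$ sinusoids from $M$ of its $N$ regular samples without placing the frequencies on a grid [2, 3]. Yang and Xie [1] extended it to $L$ measurement vectors with common frequencies. Their guarantee for atomic $\ell_0$ minimization improves with the rank of the data and reaches $K=M-1$ for suitable sampling sets. For computation they proposed atomic norm minimization (ANM) and reweighted trace minimization (RWTM). In their experiments both methods improve markedly from $L=1$ to $L=5$, and some recoveries occur above the line $K=(M+L)/2$. This raises the question of whether ANM also approaches one sample per source as $L$ grows.

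Guarantees for ANM were later proved in [4, 5]. The best published one that we know is due to Yang, Tang, Eldar and Xie [6]. For separated frequencies and Gaussian sources, it requires order $\max\{\log^2N,\ K\log K\,(1+L^{-1}\log N)\}$ random samples. The lower bound given there, $K(1+1/(2L))$, comes from counting unknowns and tends to $K$. For discrete dictionaries with Gaussian entries, convex recovery of long blocks is known to lose a factor of two [7, 8], and Dey and Donoho [9] exhibit this loss for multiple measurement vectors. Those analyses do not cover a continuous Fourier dictionary, and they do not exclude a better choice of samples.

In this paper we show that for random frequencies the limit is $2K$. The lower bound holds for every sampling set and every $L$. It assumes sources with random signs and uniform frequencies, which may be conditioned on a separation that is small compared with $1/K$. The matching upper bound holds for random samples and Gaussian sources when $K^{2+\delta}\le N\le e^{\sqrt K}$ and $L\ge\log^9N$. It has no logarithmic factor and has the exact constant, although unlike [6] it averages over the frequencies. For separated frequencies, we also show that a fixed number of RWTM iterations inherits the lower bound if the smoothing parameter is too small.

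Our dual polynomial starts from the least-norm certificate used by Eldar and Rauhut [10] and adds a derivative correction in the spirit of [3]. Only one real derivative condition is imposed per source, and the resulting polynomial turns out to be linear in the source signs. Its size is controlled by a resolvent bound that adapts the moving barrier method of [11, 12, 13]. The bound is one-sided, so we apply it once to the rows and once to the columns of the steering matrix.

## 2. The Threshold of Convex Relaxation

### 2.1. Atomic Norm Minimization

Let $a(f)=(e^{i2\pi tf})_{t=0}^{N-1}$, with $f$ on the circle $[0,1)$, and let
$$Y^o=\sum_{k=1}^Kc_k\,a(f_k)\phi_k,\qquad c_k>0,\quad \phi_k\in\mathbb C^{1\times L},\quad\|\phi_k\|=1.\tag{1}$$
We observe the rows indexed by a set $\Omega\subset\{0,\dots,N-1\}$ of size $M$. The atomic norm $\|Y\|_{\mathcal A}$ is the least value of $\sum c_k$ over all decompositions of $Y$ of the form (1), with any number of terms. ANM computes
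$$\mathrm{OPT}=\min\{\|Y\|_{\mathcal A}:\ Y_\Omega=Y^o_\Omega\}.\tag{2}$$
We say that ANM *succeeds* if $Y^o$ is the unique minimizer and (1) is its unique decomposition attaining the norm. Success implies $\mathrm{OPT}=\sum c_k$.

Write $b(f)=a_\Omega(f)$, $A=[b(f_1),\dots,b(f_K)]$ and $G=A^HA$. Let $A_k$ be $A$ without column $k$, let $\Phi$ have rows $\phi_k$, and let $c_{\min}=\min_kc_k$. Unmarked norms are Euclidean or spectral. A *dual polynomial* is a function $Q(f)=b(f)^HV$ with $V\in\mathbb C^{M\times L}$. Duality of norms gives
$$\mathrm{OPT}=\max\Big\{\sum_kc_k\operatorname{Re}Q(f_k)\phi_k^H:\ \sup_f\|Q(f)\|\le1\Big\}.\tag{3}$$
By [6, Proposition 1], ANM succeeds if $A$ has rank $K$ and some dual polynomial satisfies
$$Q(f_k)=\phi_k\ \text{ for all }k,\qquad \|Q(f)\|<1\ \text{ for all other }f.\tag{4}$$

**Definition 1.** The frequencies are *$\Delta$-separated uniform* if they are independent and uniform, conditioned on all wrap-around distances being at least $\Delta\ge0$. The sources are *sign-symmetric* if, given the frequencies, the law of $\Phi$ is unchanged when any one row is negated.

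Sign symmetry holds whenever each source carries an independent uniform phase. It permits any rank of $\Phi$ and includes the sources simulated in [1].

### 2.2. Necessary Condition for Exact Recovery

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<\epsilon\le1$, let $N$ and $L$ be arbitrary, and fix any $\Omega$ with $M\le(2-\epsilon)K$. Suppose that the frequencies are $\Delta$-separated uniform with $K\Delta\le\gamma\epsilon^4$, and that the sources are sign-symmetric. Then with probability at least $1-3e^{-\gamma\epsilon^4K}$, for all amplitudes,*
$$\mathrm{OPT}\le\sum_kc_k-\gamma\epsilon^3Kc_{\min}.\tag{5}$$
*In particular, ANM fails.*

Theorem 1 shows that neither the design of $\Omega$ nor more measurement vectors can take ANM beyond about $M/2$ random sources. For comparable amplitudes, the true decomposition is suboptimal by a constant fraction.

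The failure is not caused by a lack of information. Suppose that $\Phi$ has rank $K\le M-2$ and that the differences of $\Omega$ are coprime. Then almost surely the $f_k$ are the only frequencies with $b(f)$ in the range of $Y^o_\Omega$. Indeed, the span of at most $M-2$ general points of an irreducible nondegenerate curve in $\mathbb{CP}^{M-1}$ contains no further point of the curve [14, Chapter III].

For exactly uncorrelated sources there is also a bound without unspecified constants.

**Theorem 2.** *Fix any $\Omega$ with $M\ge K$. If the $\phi_k$ are orthonormal and the frequencies are $\Delta$-separated uniform with $2K\Delta<1$, then*
$$\mathbb P(\text{ANM succeeds})\le\frac{M-K+1}{K(1-2K\Delta)}.$$

The experiments in [1] have $N=128$ and $\Delta=1/N$, so $K\Delta$ is not small in the sense of Theorem 1. The recoveries seen there above $K=(M+L)/2$ are therefore consistent with it.

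### 2.3. Sufficient Condition for Exact Recovery

**Theorem 3.** *Fix $\epsilon,\delta>0$ and let $K\to\infty$ with*
$$K^{2+\delta}\le N\le e^{\sqrt K},\qquad (2+\epsilon)K\le M\le N.$$
*Let $\Omega$ be a uniformly random set of size $M$. Let the frequencies be independent, uniform and independent of $\Omega$. Assume one of the following:*

1. *$L\ge\log^9N$, and the $\phi_k$ are uniform on the unit sphere and independent of one another, of $\Omega$ and of the frequencies;*
2. *the $\phi_k$ are orthonormal.*

*Then with probability $1-o(1)$, ANM succeeds for all amplitudes.*

Case 1 covers independent circular complex Gaussian sources of arbitrary powers. In this case Theorem 3 and Theorem 1 with $\Delta=0$ locate the phase transition at $M=(2+o(1))K$.

The constant has a simple origin. Away from the sources, the least-norm dual polynomial has squared norm close to $K/(M-K)$. This is below one exactly when $M>2K$.

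### 2.4. Consequence for Reweighted Optimization

Let $\mathcal F$ be the set of positive semidefinite matrices
$$U=\begin{bmatrix}W&Y^H\\Y&T\end{bmatrix}$$
with $T$ Toeplitz and $Y_\Omega=Y^o_\Omega$. By [1, Theorem 4], the least trace of such a matrix for a given $Y$ is $2\sqrt N\|Y\|_{\mathcal A}$. RWTM starts from $U_0=I$ and takes $U_j$ to minimize $\operatorname{tr}[(U_{j-1}+\tau I)^{-1}U]$ over $\mathcal F$, where $\tau>0$ is a smoothing parameter. Let $Y_j$ be the signal block of $U_j$. Thus $Y_1$ solves (2).

**Theorem 4.** *In Theorem 1, assume also that $N\ge257$ and $\Delta\ge1/\lfloor(N-1)/4\rfloor$. On the event (5), for every $j\ge1$ and $\tau>0$,*
$$\|Y_j-Y^o\|_{\mathcal A}\ge\gamma\epsilon^3Kc_{\min}-\tau(N+L)^j/\sqrt N.$$
*For $j=1$ the last term can be omitted.*

Under these assumptions ANM misses the signal itself, as well as its decomposition. A fixed number of reweightings can escape the lower bound only if $\tau$ is not too small.

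## 3. Lower Bounds via Parseval's Identity

Every $Q$ that is feasible in (3) satisfies
$$\|V\|_F^2=\int_0^1\|Q(f)\|^2df\le1,\tag{6}$$
because $\int_0^1b(f)b(f)^Hdf=I$ for every $\Omega$. We also use the Hanson–Wright inequality [15]. For independent random signs $\eta_k$, a Hermitian matrix $H$ and an absolute constant $c>0$,
$$\mathbb P\big(|\eta^TH\eta-\operatorname{tr}H|>s\big)\le2\exp\big(-c\min\{s^2/\|H\|_F^2,\ s/\|H\|\}\big).\tag{7}$$

### 3.1. Proof of Theorem 1

We may assume $K\ge4/\epsilon$, since otherwise the probability bound is trivial for small $\gamma$. Put $\lambda=\epsilon K/10$ and $R=(G+\lambda I)^{-1}$.

*The trace of $R$.* First take $\Delta=0$, and let $g=\mathbb E\operatorname{tr}R$. Eigenvalue interlacing gives
$$0\le\operatorname{tr}R-\operatorname{tr}(A_k^HA_k+\lambda I)^{-1}\le1/\lambda.\tag{8}$$
The Schur complement formula gives
$$1/R_{kk}=\lambda+\lambda\,b(f_k)^H(A_kA_k^H+\lambda I)^{-1}b(f_k).\tag{9}$$
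The average of the last term over $f_k$ is
$$\lambda\operatorname{tr}(A_kA_k^H+\lambda I)^{-1}=M-K+1+\lambda\operatorname{tr}(A_k^HA_k+\lambda I)^{-1}.$$
By (8) and Jensen's inequality,
$$g\ge\frac{K}{M-K+1+\lambda+\lambda g}.$$
If $g\le1+\epsilon/2$, the denominator is at most $(1-\epsilon/2)K$, which forces $g>1+\epsilon/2$. Hence $g>1+\epsilon/2$.

By (8), changing one frequency changes $\operatorname{tr}R$ by at most $1/\lambda$. The bounded differences inequality yields
$$\mathbb P(\operatorname{tr}R<1+\epsilon/4)\le e^{-\epsilon^4K/800}.$$
Independent uniform frequencies are $\Delta$-separated with probability $(1-K\Delta)^{K-1}\ge e^{-2K^2\Delta}$. So if $K\Delta\le\epsilon^4/3200$, the conditional probability of the same event is at most $e^{-\epsilon^4K/1600}$.

*The source signs.* Let $Z=\|R^{1/2}\Phi\|_F^2$. Multiplying the rows of $\Phi$ by independent signs preserves the joint law. It turns $Z$ into $\eta^TH\eta$, where $H_{jk}=R_{jk}\phi_k\phi_j^H$.

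The matrix $H$ is the entrywise product of $R$ with a positive semidefinite matrix of unit diagonal. Thus $\operatorname{tr}H=\operatorname{tr}R$, $\|H\|\le1/\lambda$ and $\|H\|_F^2\le K/\lambda^2$. Applying (7) with $s=\epsilon/8$, we obtain $Z\ge1+\epsilon/8$ with probability at least $1-3e^{-\gamma\epsilon^4K}$.

*The gap.* Assume $Z\ge1+\epsilon/8$. Let $V$ be optimal in (3), and let $\Phi'=A^HV$, whose rows are the $Q(f_k)$. Since $\|R^{1/2}A^H\|\le1$, inequality (6) gives $\|R^{1/2}\Phi'\|_F\le1$. Therefore
$$\|\Phi-\Phi'\|_F\ge\sqrt\lambda\,(\sqrt Z-1)\ge\epsilon\sqrt\lambda/20.$$
As $\|Q(f_k)\|\le1$,
$$\sum_kc_k-\mathrm{OPT}=\sum_kc_k\big(1-\operatorname{Re}Q(f_k)\phi_k^H\big)\ge\frac{c_{\min}}2\|\Phi-\Phi'\|_F^2\ge\frac{\epsilon^3Kc_{\min}}{8000}.\qquad\blacksquare$$

### 3.2. Proof of Theorem 2

If ANM succeeds, an optimal $V$ in (3) satisfies $A^HV=\Phi$. Then $A$ has rank $K$, and
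$$1\ge\|V\|_F^2\ge\operatorname{tr}(\Phi^HG^{-1}\Phi)=\operatorname{tr}G^{-1}.$$
Let $d_k$ be the distance from $b(f_k)$ to the range of $A_k$ if $A_k$ has rank $K-1$, and let $d_k=0$ otherwise. On success, $\sum d_k^{-2}=\operatorname{tr}G^{-1}\le1$, so $\sum d_k^2\ge K^2$.

Given the other frequencies, $f_k$ is uniform on a set of measure at least $1-2K\Delta$. The integral of $d_k^2$ over the whole circle is at most $M-K+1$. Hence $\mathbb Ed_k^2\le(M-K+1)/(1-2K\Delta)$, and Markov's inequality completes the proof. $\blacksquare$

### 3.3. Proof of Theorem 4

Let $n=N+L$. The set $\mathcal F$ contains a positive definite matrix. Semidefinite duality therefore provides $\Lambda\succeq0$ such that
$$\operatorname{tr}(\Lambda U)=\operatorname{tr}U-2\sqrt N\,\mathrm{OPT}\qquad\text{for all }U\in\mathcal F.$$
Since $U+I\in\mathcal F$ whenever $U\in\mathcal F$, we have $\operatorname{tr}\Lambda=n$.

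Put $e_j=\operatorname{tr}(\Lambda U_j)$, so that $e_1=0$. For $j\ge1$ the matrix $U_j$ is feasible in step $j+1$, so $\operatorname{tr}[(U_j+\tau I)^{-1}U_{j+1}]\le n$. It follows that $U_{j+1}\preceq n(U_j+\tau I)$, and hence $e_{j+1}\le ne_j+\tau n^2$. Thus $e_j\le2\tau n^j$.

Now $\|Y_j\|_{\mathcal A}\le\mathrm{OPT}+e_j/(2\sqrt N)$. The assumptions on $N$ and $\Delta$ give $\|Y^o\|_{\mathcal A}=\sum c_k$ by [4, Theorem 4]. The claim follows from (5) and the triangle inequality. $\blacksquare$

## 4. Exact Recovery via a Dual Polynomial

This section proves Theorem 3. A certificate (4) remains valid when samples are added, so we take $M=\lceil(2+\epsilon)K\rceil$. We draw the sample positions $t_1,\dots,t_M$ independently and uniformly. They are distinct with probability $1-o(1)$, and they then form a uniformly random set.

Constants may depend on $\epsilon$ and $\delta$, and $K$ is large. Set
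$$\ell=\log K,\qquad\theta=\ell^{-10},\qquad\sigma^2=\frac K{M-K}\le\frac1{1+\epsilon}.$$

A dot denotes $N^{-1}d/df$. For a trigonometric polynomial $g$ of degree less than $N$, Bernstein's inequality gives
$$\|\dot g\|_\infty\le2\pi\|g\|_\infty,\qquad\text{and hence}\qquad\|g\|_\infty\le2\max_{\mathcal G}|g|,\tag{10}$$
where $\mathcal G$ is the uniform grid of $8N$ points. Let
$$D(x)=\frac1N\sum_{t=0}^{N-1}e^{i2\pi tx},\qquad\Theta(f)=\sum_k|D(f-f_k)|^2.$$

### 4.1. Regularity of Rows and Columns

Call a random vector $y$ *regular* if
$$\|\mathbb Eyy^H-I\|\le\theta,\qquad\operatorname{Var}(y^HHy)\le\nu\|H\|_F^2\quad\text{for all Hermitian }H,$$
where $\nu=\nu(\delta)$ is a sufficiently large constant.

**Lemma 1.** *Each of the following events has probability $1-o(1)$. The first depends only on the positions, and the second only on the frequencies.*

*(a) The positions are distinct, and $b(f)$ with uniform $f$ is regular.*

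*(b) The frequencies are separated by $K^{\delta/2}/N$, and the following holds for every $f$. Let $f_k$ be a source nearest to $f$, and let $h=\alpha a(f)+\alpha'a(f_k)$ satisfy $\|h\|^2=N$ and $|\alpha|,|\alpha'|\le2$. Then the conjugate transpose of a uniformly random row of $[\,a(f_j)\ (j\ne k),\ h\,]$ is regular.*

*Proof.* Separation fails with probability at most $K^{2+\delta/2}/N=o(1)$.

Divide the circle into $N$ equal arcs and put $r=\lceil2+2/\delta\rceil$. Suppose that the frequencies are separated and that one arc contains $3r$ differences $f_j-f_l$ with $j\ne l$. Each index occurs at most once in each role, so $r$ of these pairs are disjoint. The probability that some arc contains the differences of $r$ disjoint pairs is at most $N(K^2/N)^r=o(1)$. The same argument shows that, with probability $1-o(1)$, each nonzero integer occurs at most $3r$ times as a difference of positions.

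For (a), we have $\mathbb Eb(f)b(f)^H=I$, and Parseval's identity gives
$$\operatorname{Var}\big(b(f)^HHb(f)\big)=\sum_{d\ne0}\Big|\sum_{t_l-t_j=d}H_{jl}\Big|^2\le3r\|H\|_F^2.$$

For (b), the second moment matrix has unit diagonal. Since $|D(x)|\le1/(2N|x|)$ for $|x|\le1/2$, its off-diagonal absolute row sums are $O(\ell K^{-\delta/2})\le\theta$.

To bound the variance, put $f_0=f$ and $u=(e^{-i2\pi tf_j})_{j=0}^K$ with $t$ uniform. Then
$$u^HHu-\operatorname{tr}H=\sum_{j\ne l}H_{jl}e^{i2\pi t(f_j-f_l)}.$$
Each arc contains at most $3r+2$ of these differences. They therefore split into $O(r)$ families, each separated by $1/N$. For such a family $(x_m)$, the large sieve [16] states that
$$\mathbb E\Big|\sum_m\beta_me^{i2\pi tx_m}\Big|^2\le2\sum_m|\beta_m|^2.$$
Thus $\operatorname{Var}(u^HHu)=O(r)\|H\|_F^2$. The vector in (b) is the image of $u$ under a fixed matrix of norm at most 3, which proves the claim. $\blacksquare$

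For $1/N\le|x|\le1/2$, the function $|D(x)|^2$ and its first two dot derivatives are $O((N|x|)^{-2})$. So on event (b), if $f_k$ is nearest to $f$,
$$\Theta(f)=|D(f-f_k)|^2+O(K^{-\delta}),\tag{11}$$
and likewise for the first two dot derivatives. The second dot derivative of $|D|^2$ at zero is $-2\pi^2/3+o(1)$.

### 4.2. A One-Sided Resolvent Bound

For $\chi\ge0$ and $s\ge0$, the inequality $e^{-s\chi}\le1-s\chi+s^2\chi^2/2$ gives $\mathbb Ee^{s(\mathbb E\chi-\chi)}\le e^{s^2\mathbb E\chi^2/2}$, as in Maurer [17]. Consequently, if $\chi_1,\dots,\chi_n\ge0$ are adapted and have conditional second moments at most $m_2$, the maximal inequality for supermartingales gives
$$\mathbb P\Big(\max_{j\le n}\sum_{i\le j}(\mathbb E_{i-1}\chi_i-\chi_i)>x\Big)\le e^{-x^2/(2nm_2)}.\tag{12}$$
This provides an exponential tail from second moments alone.

**Lemma 2.** *Let $y_1,\dots,y_n\in\mathbb C^d$ be independent copies of a regular vector, with $n,d\asymp K$. Let $K\ell^{-4}\le\lambda\le K$, and let $z>0$ solve*
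$$\lambda z+\frac{nz}{1+dz}=1.$$
*For each fixed unit vector $v$, with probability at least $1-e^{-K^{2/3}}$,*
$$v^H\Big(\sum_jy_jy_j^H+\lambda I\Big)^{-1}v\le\big(1+O(\ell^{-6})\big)z.$$

*Proof.* We lower the regularization as the vectors are added. Define
$$\kappa=\frac{1-4\theta}{1+dz},\qquad\lambda_j=\frac1z-j\kappa,\qquad S_j=\sum_{i\le j}y_iy_i^H,\qquad R_j=(S_j+\lambda_jI)^{-1}.$$
Then $R_0=zI$ and $\lambda\le\lambda_n\le\lambda+4\theta n$. The intermediate matrix $\tilde R=(S_{j-1}+\lambda_jI)^{-1}$ satisfies
$$\|\tilde R\|\le1/\lambda,\qquad\tilde R-R_{j-1}\preceq\kappa\tilde R^2,\qquad\tilde R\preceq(1+\theta)R_{j-1}.$$

For a unit vector $u$, put $w=\tilde Ru$, $\xi=|w^Hy_j|^2$, $\zeta=1+y_j^H\tilde Ry_j$ and $\chi_j=\xi/\zeta$. The Sherman–Morrison formula gives
$$u^HR_ju-u^HR_{j-1}u\le\kappa\|w\|^2-\chi_j.\tag{13}$$
Regularity gives $\mathbb E_{j-1}\chi_j^2\le(\nu+2)\lambda^{-4}$. It also bounds the conditional covariance of $\xi$ and $\zeta$ by $\nu\|w\|^2\sqrt d/\lambda\le\theta\,\mathbb E_{j-1}\xi$.

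Suppose that $\operatorname{tr}R_{j-1}\le(1+\theta)dz$. Then, by Cauchy–Schwarz,
$$\mathbb E_{j-1}\chi_j\ge\frac{(\mathbb E_{j-1}\xi)^2}{\mathbb E_{j-1}(\xi\zeta)}\ge\frac{(1-\theta)\|w\|^2}{(1+\theta)^3(1+dz)}\ge\kappa\|w\|^2.\tag{14}$$

Apply (12) with $x=\theta z$ to $u=v$ and to the $d$ coordinate vectors. Since $z\ge1/(\lambda+n)$, the total failure probability is at most $(d+1)e^{-cK\ell^{-36}}\le e^{-K^{2/3}}$.

Outside this event, (13) and (14) show by induction on $j$ that $u^HR_ju\le(1+\theta)z$ for all these $u$. At each step, the coordinate vectors supply the trace bound needed for the next. Finally,
$$(S_n+\lambda I)^{-1}\preceq(\lambda_n/\lambda)R_n,\qquad\lambda_n/\lambda=1+O(\ell^{-6}).\qquad\blacksquare$$

**Lemma 3.** *With probability $1-o(1)$, we have $cK\ell^{-2}I\preceq G\preceq K\ell I$.*

*Proof.* Fix frequencies satisfying Lemma 1(b). Then $G$ is a sum of $M$ independent matrices $yy^H$, with $y$ regular and $\|y\|^2=K$. The matrix Chernoff inequality [18] gives
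$$\mathbb P(\|G\|>K\ell)\le K\big(2eM/(K\ell)\big)^\ell=o(1).$$

Write $G=G_1+G_2$, where $G_1$ contains $\lceil3K/2\rceil$ terms. At least $K/2$ terms remain in $G_2$. Apply Lemma 2 to $G_1$ and each coordinate vector, with $\lambda=K/\ell$. Here $z\le2/K$, so $\operatorname{tr}(G_1+\lambda I)^{-1}\le3$. The eigenvectors of $G_1$ with eigenvalues below $K/\ell$ therefore span a space $\mathcal S$ of dimension at most $6K/\ell$.

Let $\rho=1/(20\sqrt\ell)$. The unit sphere of $\mathcal S$ has a $\rho$-net of size $(3/\rho)^{12K/\ell}=e^{o(K)}$. Given $G_1$, inequality (12) shows that each net point $v$ satisfies $v^HG_2v\ge K/4$ except with probability $e^{-cK}$. So all net points do, with probability $1-o(1)$.

Now take any unit vector $v$. If its distance from $\mathcal S$ is at least $\rho$, then $v^HG_1v\ge\rho^2K/\ell$. Otherwise it lies within $3\rho$ of a net point, and
$$\|G_2^{1/2}v\|\ge\sqrt K/2-3\rho\sqrt{K\ell}\ge\sqrt K/3.\qquad\blacksquare$$

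### 4.3. The Least-Norm Interpolation Kernel

Let $q(f)=b(f)^HAG^{-1}$, so that $q(f_k)$ is the $k$th coordinate row vector. Let $P$ and $P_k$ be the projections onto the orthogonal complements of the ranges of $A$ and $A_k$.

**Lemma 4.** *With probability $1-o(1)$, uniformly in $f$,*
$$\|q(f)\|^2=\sigma^2+(1-\sigma^2)\Theta(f)+O(\ell^{-2}),\tag{15}$$
$$\frac{\|Pb(f)\|^2}{M-K}=1-\Theta(f)+O(\ell^{-2}).\tag{16}$$
*The first two dot derivatives of the error terms are also $O(\ell^{-2})$.*

*Proof.* Fix $f\in\mathcal G$, an index $k$, and $\lambda\in\{K\ell^{-4},2K\ell^{-4}\}$. Let $h$ be one of the six vectors
$$a(f),\qquad a(f_k),\qquad a(f)+2\omega a(f_k)\quad(\omega^4=1),$$
rescaled so that $\|h\|^2=N$. Its two coefficients then have modulus at most 2. By Hoeffding's inequality, $\|h_\Omega\|^2=M(1+O(\ell^{-6}))$ except with probability $e^{-K^{2/3}}$. Define
$$F(\lambda)=\lambda\,h_\Omega^H(A_kA_k^H+\lambda I)^{-1}h_\Omega,$$
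and let $p_n$ be the positive root of $p+np/(\lambda+p)=M$.

*Upper bound from the columns.* Condition on $f_k$ and on positions satisfying Lemma 1(a). Then $h_\Omega$ is fixed, and the columns of $A_k$ are independent and regular. Apply Lemma 2 with $d=M$ and $n=K-1$. In this case $\lambda Mz=p_{K-1}$, so
$$F(\lambda)\le p_{K-1}+O(K\ell^{-6}).$$

*Lower bound from the rows.* Condition instead on frequencies that satisfy Lemma 1(b) and have $f_k$ nearest to $f$. The rows of $J=[A_k,h_\Omega]$ give independent regular vectors. As in (9), the last diagonal entry of $(J^HJ+\lambda I)^{-1}$ is $1/(\lambda+F(\lambda))$. Apply Lemma 2 with $d=K$ and $n=M$. In this case $1/z-\lambda=p_K$, so
$$F(\lambda)\ge p_K-O(K\ell^{-6}).$$

For $n\in\{K-1,K\}$, the equation $p_n=M-n+n\lambda/(\lambda+p_n)$ gives
$$p_n=M-K+\sigma^2\lambda+O(1+\lambda^2/K).$$
There are $O(NK)$ choices of $(f,k,\lambda,h)$, and $N\le e^{\sqrt K}$. By a union bound, with probability $1-o(1)$,
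$$F(\lambda)=M-K+\sigma^2\lambda+O(K\ell^{-6})\tag{17}$$
for all choices in which $f_k$ is nearest to $f$.

*Removing $\lambda$.* By Lemma 3, $A_k^HA_k\succeq cK\ell^{-2}I$. The singular value decomposition gives
$$F(\lambda)=\|P_kh_\Omega\|^2+\lambda\|A_k^\dagger h_\Omega\|^2\big(1+O(\ell^{-2})\big),$$
where $\dagger$ denotes the pseudoinverse. Comparing (17) at the two values of $\lambda$ yields
$$\|A_k^\dagger h_\Omega\|^2=\sigma^2+O(\ell^{-2}),\qquad\|P_kh_\Omega\|^2=(M-K)\big(1+O(\ell^{-2})\big).$$
By polarization, for $h,h'\in\{a(f),a(f_k)\}$,
$$(A_k^\dagger h_\Omega)^HA_k^\dagger h'_\Omega=\sigma^2\frac{h^Hh'}N+O(\ell^{-2}),\qquad\frac{h_\Omega^HP_kh'_\Omega}{M-K}=\frac{h^Hh'}N+O(\ell^{-2}).$$

*Restoring column $k$.* Put $x=A^\dagger b(f)=q(f)^H$ and $D=D(f-f_k)$. The least squares equations give
$$x_k=\frac{b(f_k)^HP_kb(f)}{\|P_kb(f_k)\|^2}=D+O(\ell^{-2}).$$
The other coordinates of $x$ form the vector $A_k^\dagger(b(f)-x_kb(f_k))$, whose squared norm is $\sigma^2(1-|D|^2)+O(\ell^{-2})$. Also $Pb(f)=P_k(b(f)-x_kb(f_k))$, whose squared norm is $(M-K)(1-|D|^2+O(\ell^{-2}))$.

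Together with (11), this proves (15) and (16) on $\mathcal G$. Both errors are trigonometric polynomials of degree less than $N$, so (10) completes the proof. $\blacksquare$

### 4.4. Derivative Correction and Proof of Theorem 3

Fix positions and frequencies for which Lemmas 1, 3 and 4 hold. The polynomial $q(f)\Phi$ interpolates the $\phi_k$, but its norm need not be stationary at the $f_k$. To correct this, let $\dot A$ have columns $\dot b(f_k)$ and define
$$r(f)=\frac{b(f)^HP\dot A}M,\qquad X=\dot A^HAG^{-1},\qquad B=\frac{\dot A^HP\dot A}M.$$
Then $r(f_j)=0$, and the $j$th rows of $X$ and $B$ are $\dot q(f_j)$ and $\dot r(f_j)$.

Since $\|\dot A\|\le2\pi\|A\|$, Lemma 3 gives
$$\|r(f)\|=O(\ell^{1/2}),\qquad\|X\|=O(\ell^{3/2}),\qquad\|B\|=O(\ell).\tag{18}$$
Differentiating (15) once and (16) twice at $f_k$, and using (11), gives
$$\operatorname{Re}X_{kk}=O(\ell^{-2}),\qquad B_{kk}=\frac{M-K}M\Big(\frac{\pi^2}3+o(1)\Big)\ge1.\tag{19}$$

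For $\beta\in\mathbb R^K$, consider the dual polynomial
$$Q(f)=\sum_k\big(q_k(f)+\beta_kr_k(f)\big)\phi_k.$$
It satisfies $Q(f_k)=\phi_k$. For a $K\times K$ matrix $H$, define $H^\Phi_{jk}=\operatorname{Re}(H_{jk}\phi_k\phi_j^H)$. The derivative of $\|Q\|^2$ vanishes at every $f_j$ exactly when
$$X^\Phi\mathbf 1+B^\Phi\beta=0.\tag{20}$$

*Solving (20).* Let $\mu=C\log^{-3}N$ with $C$ large. We claim that, with probability $1-o(1)$,
$$\max_{j\ne k}|\phi_k\phi_j^H|\le\mu,\qquad\|H^\Phi-\operatorname{Re}\operatorname{diag}H\|\le\mu\|H\|\quad\text{for }H\in\{X,B\}.\tag{21}$$
For orthonormal sources the left sides vanish. In case 1, the first bound follows from $\mathbb P(|\phi_k\phi_j^H|>\mu)=(1-\mu^2)^{L-1}$.

For the second bound, put $H_0=H-\operatorname{diag}H$ and $E_l=\operatorname{diag}(\phi_{1l},\dots,\phi_{Kl})$. The matrix to be bounded is the entrywise real part of $\sum_{l=1}^LE_l^HH_0E_l$. With probability $1-o(1)$, all entries satisfy $|\phi_{kl}|^2\le4\log(KL)/L$. Given these moduli, the phases are independent and uniform. The summands are then independent and centered, with norms at most $8\|H\|\log(KL)/L$. The matrix Bernstein inequality [18] bounds the norm of their sum by
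$$O\big(\|H\|\log(KL)\sqrt{\ell/L}\big)$$
with probability at least $1-1/K$. Since $L\ge\log^9N$, this proves (21).

By (18), (19) and (21), $B^\Phi\succeq I/2$. Hence (20) has the solution $\beta=-\Xi\mathbf 1$, where $\Xi=(B^\Phi)^{-1}X^\Phi$. Write
$$\Xi=\Xi_0+\Xi_1,\qquad\Xi_0=\operatorname{diag}\big(\operatorname{Re}X_{kk}/B_{kk}\big).$$
The same estimates give $\|\Xi_0\|=O(\ell^{-2})$ and $\|\Xi_1\|=O(\mu\ell^{3/2})$.

*The size of $Q$.* Put $\tilde q=q-r\Xi_0$, so that $\|\tilde q\|^2=\|q\|^2+o(1)$ uniformly. For orthonormal sources, $\Xi_1=0$ and $\|Q\|=\|\tilde q\|$.

In case 1, fix $\Phi$ satisfying (21) and replace each $\phi_k$ by $\eta_k\phi_k$, with independent random signs. This does not change the law of the sources. It replaces $\Xi$ by $\operatorname{diag}(\eta)\,\Xi\operatorname{diag}(\eta)$, so $\beta_k$ becomes $-\eta_k(\Xi\eta)_k$. Since $\eta_k^2=1$, the new polynomial is linear in the signs:
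$$Q(f)=\sum_k\eta_k\tilde q_k(f)\phi_k-\sum_j\eta_jv_j(f),\qquad v_j(f)=\sum_kr_k(f)(\Xi_1)_{kj}\phi_k.$$

Fix $f\in\mathcal G$. The squared norm of the first sum is $\|\tilde q(f)\|^2$ plus a quadratic form in $\eta$ with zero diagonal and Frobenius norm $O(\mu)$. By (7), this form is $O(\mu\log N)$ except with probability $N^{-2}$.

For the second sum,
$$\sum_j\|v_j(f)\|^2=\|\Xi_1^T\operatorname{diag}(r(f))\Phi\|_F^2\le\|\Xi_1\|^2\|r(f)\|^2=O(\mu^2\ell^4).$$
Hoeffding's inequality in Hilbert space [19] states that
$$\mathbb P\Big(\Big\|\sum_j\eta_jv_j\Big\|>s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_j\|v_j\|^2}\Big).$$
So the second sum has norm $O(\mu\ell^2\sqrt{\log N})=o(1)$, except with probability $N^{-2}$.

A union bound over $\mathcal G$, followed by (10) and (15), now shows in both cases that, with probability $1-o(1)$,
$$\|Q(f)\|^2=\sigma^2+(1-\sigma^2)\Theta(f)+o(1)\tag{22}$$
uniformly in $f$, and likewise for the first two dot derivatives.

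*Verification of (4).* By (10), there is a constant $c_0>0$ such that the second dot derivative of $|D(x)|^2$ is at most $-1$ for $|x|\le c_0/N$. Recall that $1-\sigma^2\ge\epsilon/(1+\epsilon)$. By (11) and (22), $\|Q\|^2$ is strictly concave within distance $c_0/N$ of each $f_k$. It has value one and derivative zero at $f_k$, so it is less than one on the rest of that interval.

For $c_0/N\le|x|\le1/2$ we have $|D(x)|^2\le1-c_1$ with a constant $c_1>0$. Outside the intervals above, (11) and (22) therefore give
$$\|Q(f)\|^2\le1-c_1(1-\sigma^2)+o(1)<1.$$
Thus (4) holds, and $A$ has rank $K$ by Lemma 3. The certificate does not involve the amplitudes. $\blacksquare$

## 5. Conclusion

For uniform random frequencies and sign-symmetric sources, ANM needs asymptotically two samples per source, for every sampling set and every number of measurement vectors. Random sampling attains this limit with Gaussian sources when $K^{2+\delta}\le N\le e^{\sqrt K}$ and $L\ge\log^9N$. The upper bound is asymptotic, and we have not optimized its exponents. We have not determined the threshold for smaller $N$ or $L$, nor how far below $2K$ RWTM can go with a well-chosen smoothing parameter.
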